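# Sharp uniform bounds for convex penalization paths in $\ell_p^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a linear error bound, the penalized projections associated with a nonnegative convex constraint stop moving at a finite value of the penalty parameter, uniformly on bounded sets of data. We determine what remains of this property, without any qualification condition, in $\ell_p^n$ with $n\ge2$ and $1<p<\infty$. In the worst case, the number of parameters needed to reproduce within $\varepsilon$ all the paths starting in the unit ball has the order $\varepsilon^{-(n+1)}$ for $p<2+2/n$, $\varepsilon^{-(n+1)}\log(1/\varepsilon)$ for $p=2+2/n$, and $\varepsilon^{-np/2}$ for $p>2+2/n$. The lower bounds are attained by constraints which depend on $\varepsilon$ and do satisfy a linear error bound. The uniform $r$-variation of the paths is finite for every constraint if and only if $r\ge n+1$ and $r>np/2$.

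For $p=2$, the upper bounds extend to all maximal monotone operators with a zero at the origin.

# 1 Introduction

Let $H=\ell_p^n$ be the space $R^n$ with the norm $|\cdot|_p$, where $n\ge2$ and $1<p<\infty$. Let $\mathcal H$ be the class of convex lower semicontinuous functions $h:H\to[0,+\infty]$ with $h(0)=0$. Each $h\in\mathcal H$ describes a feasible set $C=\{x;\ h(x)\le0\}$. Every consistent system of lower semicontinuous convex inequalities takes this form after a translation and passage to the positive part of the maximum. For $y\in H$ and $\lambda>0$, consider the penalized projection problem

$$\text{Minimize}\ \ \tfrac12|x-y|_p^2+\lambda h(x).\tag{1.1}$$

If $F$ denotes the duality mapping of $H$, its unique solution $J_\lambda y$ is characterized by

$$F(y-J_\lambda y)\in\lambda\,\partial h(J_\lambda y).\tag{1.2}$$

Tiba [12] derives the Lagrange multipliers rule from this equation and Minty's theorem. His constraint qualification is

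$$\forall M\subset H\text{ bounded},\ \exists c_M>0:\quad h(x)\ge c_M\operatorname{dist}(x,C),\quad\forall x\in M.\tag{1.3}$$

The key step, [12, Proposition 2.1], shows that (1.3) forces $J_\lambda y\in C$, hence $J_\lambda y=\operatorname{proj}_Cy$, for large $\lambda$. The threshold is uniform for bounded $y$ and is proportional to $1/c_M$. Further relations between (1.3) and multipliers are studied by Tiba and Zălinescu [13].

This uniform stopping property is equivalent to (1.3), as we recall in Section 5. Thus the hypothesis can be weakened only together with the conclusion. We ask how much the paths $\lambda\mapsto J_\lambda y$ can move when $c_M$ is unknown or does not exist. Put

$$d_h(\lambda,\mu)=\sup\{|J_\lambda y-J_\mu y|_p;\ |y|_p\le1\}.$$

We use three measures of the motion.

- $G_h(\varepsilon)$ is the least size of a set of parameters such that every $\lambda>0$ is within $d_h$-distance $\varepsilon$ of one of them.
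- $N_h(\varepsilon)$ is the supremum of the $N$ for which there are $0<\lambda_0<\dots<\lambda_N$ with $d_h(\lambda_{k-1},\lambda_k)\ge\varepsilon$ for all $k$.
- $\operatorname{Var}_r(h)$, for $r>0$, is the supremum of $\sum_kd_h(\lambda_{k-1},\lambda_k)^r$ over finite increasing sequences.

A maximal $\varepsilon$-separated set of parameters shows that $G_h\le N_h+1$. Our main result is that, for small $\varepsilon$, both $\sup_{h\in\mathcal H}G_h(\varepsilon)$ and $\sup_{h\in\mathcal H}N_h(\varepsilon)$ are comparable to

$$\Phi(\varepsilon)=\begin{cases}\varepsilon^{-(n+1)},&p<2+2/n,\\ \varepsilon^{-(n+1)}\log(1/\varepsilon),&p=2+2/n,\\ \varepsilon^{-np/2},&p>2+2/n,\end{cases}\tag{1.4}$$

with constants depending on $n$ and $p$. Restricting the suprema to functions satisfying (1.3), with no prescribed $c_M$, does not change their order. We also show that $\operatorname{Var}_r(h)<\infty$ for all $h\in\mathcal H$ if and only if

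$$r\ge n+1\quad\text{and}\quad r>np/2.\tag{1.5}$$

The closest earlier results known to us concern a single $y$. Torralba [14] showed that a Tikhonov path may have infinite length, and Bolte and Pauwels [3] gave smooth planar examples. In Hilbert space, one path has finite quadratic variation, by the classical inequality (4.1) below. Estimates of this kind underlie the quantitative form of Browder's theorem in Kohlenbach [10]. Grids approximating the regularization path of one problem are studied by Giesen, Jaggi and Laue [9] and by Mairal and Yu [11]. Counting fluctuations when no rate of convergence exists is a standard idea in ergodic theory; see Avigad and Rute [1].

For $p=2$, applying (4.1) on an $\varepsilon/4$-net of the unit ball gives $N_h(\varepsilon)=O(\varepsilon^{-(n+2)})$. We know of no better earlier estimate uniform in $y$. Formula (1.4) shows that the true exponent is $n+1$, and that it persists beyond $p=2$, where the norm no longer has a quadratic modulus of convexity.

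Section 2 contains the upper bounds and Section 3 the matching constructions. Section 4 treats maximal monotone operators in Euclidean space. The last section examines the hypotheses.

We write $(\cdot,\cdot)$ for the usual scalar product, $|u\wedge v|$ for the Euclidean area of the parallelogram spanned by $u$ and $v$, and $S(0,\rho)$ for the closed ball in $H$. Distances to sets, projections and unit vectors refer to $|\cdot|_p$. With $a^{[s]}=|a|^s\operatorname{sgn}a$, we have $F(\rho\theta)_i=\rho\,\theta_i^{[p-1]}$ for unit $\theta$ and $\rho\ge0$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. The letters $c,K$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on $n,p$. Finally, we set

$$\beta=\frac{np}2-(n+1).$$

The three cases of (1.4) are $\beta<0$, $\beta=0$ and $\beta>0$.

# 2 Upper bounds

We first recall two elementary estimates, familiar from the theory of the $p$-Laplacian. For real $a,b$, not both zero, and $s>0$,

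$$|a^{[s]}-b^{[s]}|\asymp(|a|+|b|)^{s-1}|a-b|,\tag{2.1}$$

$$\tfrac1p|b|^p-\tfrac1p|a|^p-a^{[p-1]}(b-a)\asymp(|a|+|b|)^{p-2}(a-b)^2.$$

Here $\asymp$ denotes comparability with constants depending only on $s$, respectively $p$. By homogeneity it suffices to check them for $|a|+|b|=1$, where they follow from Taylor's formula near $a=b$ and from compactness elsewhere.

Let $W(\theta)=(\theta_i^{[p/2]})_i$ be the Mazur map. It takes the unit sphere of $H$ bijectively onto the Euclidean unit sphere. Summing over the coordinates, we obtain for unit vectors $\theta,\theta'$

$$1-(F\theta,\theta')\asymp\sum_i(|\theta_i|+|\theta_i'|)^{p-2}(\theta_i-\theta_i')^2\asymp|W\theta-W\theta'|_2^2,\tag{2.2}$$

where terms with $\theta_i=\theta_i'=0$ are read as zero.

The next statement does not involve the norm of $H$. The diagonal matrix in it will be used to magnify the coordinates in which the unit sphere is flat.

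**Proposition 2.1** *Let $h\in\mathcal H$ and let $D$ be a diagonal matrix with diagonal entries at least $1$. Consider finitely many pairwise disjoint intervals $]\lambda_k,\mu_k[$, with $0<\lambda_k<\mu_k$, and vectors*

$$\xi_k\in\lambda_k\partial h(x_k),\qquad\xi_k'\in\mu_k\partial h(x_k').$$

*Assume that all coordinates of $x_k,x_k',D\xi_k,D\xi_k'$ lie in $[-2,2]$ and that $\eta_k:=(\xi_k'-\xi_k,x_k-x_k')>0$. Then*

$$\sum_k\Big(\eta_k^{(n+1)/2}|D\xi_k'|_2+\eta_k^{n/2}|D\xi_k\wedge D\xi_k'|\Big)\le K,\tag{2.3}$$

*where $K$ depends only on $n$.*

**Proof** We use the Moreau envelopes

$$E_\lambda(z)=\min_w\big\{\lambda h(w)+\tfrac12(D^{-1}(z-w),z-w)\big\}.$$

They are continuous in $z$, nondecreasing and concave in $\lambda$, and satisfy $0\le E_\lambda(z)\le\frac12|z|_2^2$. We show that each interval raises the envelope on a set of controlled volume.

Fix $k$ and omit this index. Put

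$$\nu=\max\{\mu,2\lambda\},\qquad\kappa=\frac{\nu-\lambda}{\mu-\lambda}\ge1,\qquad\xi''=\frac\nu\mu\,\xi'\in\nu\,\partial h(x').$$

Note that $1\le\nu/\mu\le2$. The monotonicity inequality $(\xi/\lambda-\xi'/\mu,x-x')\ge0$ can be written as $(\mu-\lambda)(\xi',x-x')\ge\mu\eta$. Hence

$$(\xi''-\xi,x-x')=\eta+\frac{\nu-\mu}{\mu}(\xi',x-x')\ge\kappa\eta.\tag{2.4}$$

Consider the concave function

$$\psi(v)=(v,x)-\lambda h(x)-(\nu h)^*(v),$$

where the star denotes the convex conjugate. For $s\in\{1,2\}$ we have $\nu h\ge s\lambda h$, so that

$$(\nu h)^*(s\xi)\le(s\lambda h)^*(s\xi)=(s\xi,x)-s\lambda h(x).$$

Thus $\psi(\xi)\ge0$ and $\psi(2\xi)\ge0$. Moreover, $\nu h(x')\ge\lambda h(x')\ge\lambda h(x)+(\xi,x'-x)$, and (2.4) gives

$$\psi(\xi'')=(\xi'',x-x')+\nu h(x')-\lambda h(x)\ge\kappa\eta.$$

By concavity, $\psi\ge\kappa\eta/2$ on the possibly degenerate triangle $T$ with vertices $\xi''$, $\frac12(\xi''+\xi)$ and $\frac12(\xi''+2\xi)$.

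Let $Z$ be the set of points $z=x+Dv+\zeta$ with $v\in T$ and $|\zeta|_2^2\le\eta/2$. Fenchel's inequality and the choice $w=x$ give, respectively,

$$E_\nu(z)\ge(v,z)-\tfrac12(Dv,v)-(\nu h)^*(v),$$

$$E_\lambda(z)\le\lambda h(x)+\tfrac12(Dv,v)+(v,\zeta)+\tfrac12(D^{-1}\zeta,\zeta).$$

Subtracting, we get $E_\nu(z)-E_\lambda(z)\ge\psi(v)-\eta/4\ge\kappa\eta/4$. Concavity in the parameter then yields

$$E_\mu(z)-E_\lambda(z)\ge\frac{E_\nu(z)-E_\lambda(z)}\kappa\ge\frac\eta4,\qquad z\in Z.\tag{2.5}$$

Two edges of $DT$ are $\frac12D\xi$ and $\frac12D(\xi''-\xi)$. One of them has length at least $\frac14|D\xi'|_2$, and the area of $DT$ is at least $\frac18|D\xi\wedge D\xi'|$. Since $Z$ is the Euclidean $\sqrt{\eta/2}$-neighbourhood of $x+DT$,

$$\operatorname{vol}Z\ge c\big(\eta^{(n-1)/2}|D\xi'|_2+\eta^{(n-2)/2}|D\xi\wedge D\xi'|\big),$$

with $c$ depending only on $n$. The coordinate bounds give $\eta\le16n$, so $Z$ lies in a ball $B$ depending only on $n$.

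Integrate (2.5) and sum over $k$. As the intervals are disjoint and $E_\lambda$ is nondecreasing in $\lambda$,

$$\sum_k\frac{\eta_k}4\operatorname{vol}Z_k\le\int_B\tfrac12|z|_2^2\,dz.$$

This proves (2.3). □

**Theorem 2.1** *For every $h\in\mathcal H$ and $0<\varepsilon\le\frac12$, we have $N_h(\varepsilon)\le K\Phi(\varepsilon)$. If $r$ satisfies (1.5), then $\operatorname{Var}_r(h)$ is bounded by a constant depending only on $n,p,r$.*

**Proof** Fix $0<\lambda_0<\dots<\lambda_N$ and points $y_k\in S(0,1)$. Put

$$x_k=J_{\lambda_{k-1}}y_k,\qquad x_k'=J_{\lambda_k}y_k,\qquad\delta_k=|x_k-x_k'|_p,$$

and discard the indices with $\delta_k=0$. We shall divide the others into a set $\mathcal R$ and sets $\mathcal F_t$, with $t$ dyadic, such that

$$\sum_{k\in\mathcal R}\delta_k^{n+1}\le K,\qquad\sum_{k\in\mathcal F_t}\delta_k^{n+1}\le Kt^{-\beta},\qquad\delta_k\le2nt\ \text{ for }k\in\mathcal F_t.\tag{2.6}$$

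Omit the index and write $y-x=a\theta$ and $y-x'=b\theta'$, with $a,b\ge0$ and unit vectors $\theta,\theta'$. Comparing the values of (1.1) at $x$ and $x'$ for the two parameters gives $h(x')\le h(x)$, and then $a\le b$. Comparison with the origin gives $b\le1$. In particular, $x,x'\in S(0,2)$ and $0<\delta\le2b$. We have

$$\delta\le(b-a)+a|\theta-\theta'|_p,\tag{2.7}$$

$$e:=(bF\theta'-aF\theta,x-x')=(b-a)^2+ab\big[2-(F\theta,\theta')-(F\theta',\theta)\big].\tag{2.8}$$

Let $\rho$ be the dyadic number with $\rho/2<b\le\rho$. To indices sharing the same $\rho$ we shall apply Proposition 2.1 with the function $h/\rho$ and

$$\xi=\frac a\rho F\theta,\qquad\xi'=\frac b\rho F\theta',\qquad\eta=\frac e\rho.\tag{2.9}$$

The required inclusions follow from (1.2).

Let $\mathcal R$ consist of the indices with $e\ge c_0\delta^2$, where $c_0=c_0(n,p)\le1/16$ is fixed below. Take $D=I$. Since $|\xi'|_2\ge1/(2n)$, the first term of (2.3) gives $\sum\delta_k^{n+1}\le K\rho^{(n+1)/2}$ for the indices in $\mathcal R$ with a given $\rho$. Summation over $\rho$ proves the first part of (2.6).

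Now take an index outside $\mathcal R$. By (2.8), $b-a\le\delta/4$. Choose a coordinate $i$ maximizing $|\theta_i-\theta_i'|$, and put

$$\Delta=|\theta_i-\theta_i'|,\qquad\tau=|\theta_i|+|\theta_i'|.$$

From (2.7), and then from (2.8) and (2.2), we obtain

$$a\Delta\ge\frac\delta{2n},\qquad e\ge c_1\tau^{p-2}\delta^2,\tag{2.10}$$

where $c_1$ does not depend on $c_0$. Consequently $c_1\tau^{p-2}<c_0$.

If $p\le2$, then $\tau^{p-2}\ge\frac12$. Choosing $c_0\le c_1/2$ puts all indices in $\mathcal R$, and (2.6) is proved.

If $p>2$, we choose $c_0$ so small that necessarily $\tau\le1/(2n)$. Let $\mathcal F_t$ consist of the indices outside $\mathcal R$ with $t/2<\tau\le t$. Since $\Delta\le\tau$, relation (2.10) gives the last part of (2.6).

Choose $j$ with $|\theta_j'|\ge1/n$. Then $j\ne i$ and $|\theta_j|\ge1/n-\Delta\ge1/(2n)$. Therefore

$$|\theta_i\theta_j'|+|\theta_i'\theta_j|\ge\frac\tau{2n},$$

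$$|\theta_i\theta_j'-\theta_i'\theta_j|\ge\Delta|\theta_j'|-|\theta_i'|\,|\theta_j'-\theta_j|\ge\Delta\Big(\frac1n-\tau\Big)\ge\frac\Delta{2n}.$$

By (2.1) with $s=p-1$,

$$\big|(F\theta)_i(F\theta')_j-(F\theta')_i(F\theta)_j\big|\ge c\,\tau^{p-2}\Delta.\tag{2.11}$$

Group the indices of $\mathcal F_t$ according to $\rho$ and $i$. For one group, let $D$ have the entry $t^{1-p}$ in position $i$ and $1$ in the other diagonal positions. All coordinates of $D\xi$ and $D\xi'$ lie in $[-1,1]$. The area of a parallelogram is at least that of its projection on the $(i,j)$-plane. Thus (2.9)–(2.11) give

$$|D\xi\wedge D\xi'|\ge c\,t^{1-p}\frac{ab}{\rho^2}\tau^{p-2}\Delta\ge\frac{c\,\delta}{t\rho},\qquad\eta\ge\frac{c\,t^{p-2}\delta^2}\rho.$$

Since $n(p-2)/2-1=\beta$, the second term of (2.3) yields $\sum\delta_k^{n+1}\le K\rho^{1+n/2}t^{-\beta}$ for this group. Summation over $\rho$ and $i$ completes the proof of (2.6).

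If all the distances $d_h(\lambda_{k-1},\lambda_k)$ are at least $\varepsilon$, choose $y_k$ with $\delta_k\ge\varepsilon/2$. Then (2.6) gives, with a sum over dyadic $t$,

$$N\le K\varepsilon^{-(n+1)}\Big(1+\sum_{t\ge\varepsilon/(4n)}t^{-\beta}\Big)\le K\Phi(\varepsilon).$$

For arbitrary $y_k$ and $r\ge n+1$, it gives

$$\sum_k\delta_k^r\le K(n,p,r)\Big(1+\sum_tt^{\,r-np/2}\Big).$$

The last series converges when $r>np/2$. Taking suprema ends the proof. □

**Remark** The sets $\mathcal F_t$ record the motions whose residual directions are at distance about $t$ from a coordinate hyperplane. For $p>2$ the sphere is flatter there, so a motion of a given size raises the envelope less. On the other hand, fewer directions are available. The two effects balance at $p=2+2/n$.

# 3 Optimality

We first reduce the construction of constraints to that of nested convex sets.

**Proposition 3.1** *Let $C_0\supset C_1\supset\cdots$ be a finite or infinite sequence of closed convex sets containing $0$, and let $\sigma_k>0$. There are $0<\lambda_0<\lambda_1<\cdots$ such that*

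$$h=\sum_k\lambda_k^{-1}\operatorname{dist}(\cdot,C_k)$$

*is a Lipschitz function in $\mathcal H$ and*

$$|J_{\lambda_k}y-\operatorname{proj}_{C_k}y|_p\le\sigma_k\qquad\text{for all }k\text{ and all }y\in S(0,1).$$

*If the sequence is finite, $h$ satisfies (1.3) with a constant independent of $M$.*

**Proof** The mapping $F$ is continuous and strictly monotone. By compactness there is $\gamma_k>0$ such that, for $q,\bar q\in S(0,1)$,

$$(Fq-F\bar q,q-\bar q)\le\gamma_k\quad\Longrightarrow\quad|q-\bar q|_p\le\sigma_k.$$

Choose $\lambda_0=1$ and $\lambda_{k+1}\ge\max\{2,4/\gamma_k\}\lambda_k$. Then $h$ is Lipschitz and belongs to $\mathcal H$. Write $\lambda_kh=f+\tilde f$, where $f$ contains the terms of index at most $k$. The Lipschitz constant of $\tilde f$ is at most $2\lambda_k/\lambda_{k+1}\le\gamma_k/2$, and $\tilde f=0$ if $k$ is the last index.

Put $x=J_{\lambda_k}y$, $\bar x=\operatorname{proj}_{C_k}y$, $q=y-x$ and $\bar q=y-\bar x$. Both residuals lie in $S(0,1)$. The vector $F\bar q$ is normal to $C_k$ at $\bar x$ and has dual norm at most one. Hence

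$$(F\bar q,x-\bar x)\le\operatorname{dist}(x,C_k)\le f(x).$$

As $f(\bar x)=0$ and $|x-\bar x|_p\le2$, relation (1.2) gives

$$(Fq,\bar x-x)\le\lambda_kh(\bar x)-\lambda_kh(x)\le-f(x)+\gamma_k.$$

Adding the two inequalities, we obtain $(Fq-F\bar q,q-\bar q)\le\gamma_k$, as required. If $C_N$ is the last set, then $C=C_N$ and $h\ge\lambda_N^{-1}\operatorname{dist}(\cdot,C)$. □

A *system of switches* is a finite family $(\theta_i^0,\theta_i^1,\eta_i)_{i\in I}$ of pairs of unit vectors and numbers $0<\eta_i\le\frac12$ such that, for $l,m\in\{0,1\}$,

$$(F\theta_i^l,\theta_i^{1-l})\ge e^{-\eta_i},\qquad(F\theta_i^l,\theta_j^m)\le e^{-\eta_i-\eta_j}\quad\text{if }i\ne j.\tag{3.1}$$

A *schedule* assigns to each $i$ a phase $\varphi_i\in R$ and a function $b_i:R\to\{0,1\}$ which is constant on each *slot* $[\varphi_i+m\eta_i,\varphi_i+(m+1)\eta_i[$, with $m$ an integer. The next result shows that nested sets can record any schedule in their projections.

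**Proposition 3.2** *Given a system of switches and a schedule, there is a nonincreasing family of compact convex sets $C(s)$, $0\le s\le1$, with $S(0,\frac1{20})\subset C(s)\subset S(0,\frac12)$, such that $b_i(s)\ne b_i(s')$ implies*

$$\sup_{|y|_p\le1}|\operatorname{proj}_{C(s)}y-\operatorname{proj}_{C(s')}y|_p\ge\tfrac1{22}|\theta_i^0-\theta_i^1|_p.\tag{3.2}$$

**Proof** Let $s_i\in\,]s-\eta_i,s]$ be the left endpoint of the slot of $i$ containing $s$. Define

$$x_i(s)=\tfrac14e^{-s_i}\theta_i^{b_i(s)},$$

$$C(s)=\operatorname{conv}\Big(S(0,\tfrac1{20})\cup\{x_j(s');\ j\in I,\ s\le s'\le1\}\Big).$$

Only finitely many points $x_j(s')$ occur, and their norms lie between $1/(4e)$ and $1/2$.

We claim that $u=F\theta_i^{1-b_i(s)}$ is normal to $C(s)$ at $x_i(s)$. By (3.1),

$$(u,x_i(s))\ge\alpha:=\tfrac14e^{-s_i-\eta_i}\ge\tfrac14e^{-3/2}>\tfrac1{20}.$$

Thus $(u,\cdot)\le\alpha$ on the small ball. A point $x_i(s')$ from a later slot has norm at most $\alpha$. For $j\ne i$ and $s'\ge s$, we have $|x_j(s')|_p\le\frac14e^{-s_i+\eta_j}$, so the second part of (3.1) gives $(u,x_j(s'))\le\alpha$. This proves the claim.

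Suppose that $b_i(s)\ne b_i(s')$, and take $y=x_i(s)+x_i(s')\in S(0,1)$. Then $y-x_i(s)$ is a positive multiple of $\theta_i^{1-b_i(s)}$. The claim shows that $\operatorname{proj}_{C(s)}y=x_i(s)$ and, symmetrically, $\operatorname{proj}_{C(s')}y=x_i(s')$.

For unit vectors $\theta,\theta'$ and $a,a'\ge0$,

$$a|\theta-\theta'|_p\le|a\theta-a'\theta'|_p+|a-a'|\le2|a\theta-a'\theta'|_p.$$

Since $8e<22$, relation (3.2) follows. □

**Proposition 3.3** *Let $\mathcal T$ be a finite set of dyadic numbers, and let $0<\delta_t\le t$ for $t\in\mathcal T$. There is a system of switches, divided into classes indexed by $\mathcal T$, with the following properties. The $n_t$ switches of class $t$ have a common value $\eta_t$, and*

$$|\theta_i^0-\theta_i^1|_p\ge c\,\delta_t,\qquad n_t\ge\frac t{2\delta_t},\qquad\frac{n_t}{\eta_t}\ge\tfrac12t^{-\beta}\delta_t^{-(n+1)}.\tag{3.3}$$

**Proof** For $w\in[0,1]^{n-1}$, define the unit vector

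$$\theta(w)=W^{-1}\Big(\frac w{2\sqrt n},\ \sqrt{1-\frac{|w|_2^2}{4n}}\Big).$$

By (2.2), there are constants $c_2\le1$ and $K_2$ such that

$$c_2|w-w'|_2^2\le1-(F\theta(w),\theta(w'))\le K_2|w-w'|_2^2.\tag{3.4}$$

Put $\omega_t=t^{p/2-1}\delta_t\le t^{p/2}$. The boxes

$$Q_t=[(t/2)^{p/2},t^{p/2}]\times[0,1]^{n-2}$$

have disjoint interiors, and the first side of $Q_t$ has length at least $t^{p/2}/4$. Hence $Q_t$ contains

$$n_t\ge\lfloor t/\delta_t\rfloor\,\lfloor4/\omega_t\rfloor^{n-2}\ge\frac t{2\delta_t}\,\omega_t^{2-n}$$

nonoverlapping cubes of side $\omega_t/4$. To such a cube, with centre $w$, we attach the switch

$$\theta^0=\theta(w),\qquad\theta^1=\theta(w+\kappa\omega_te_1),\qquad\eta_t=c_2\omega_t^2/256.$$

Here $e_1$ is the first coordinate vector, and $\kappa\in\,]0,\frac1{16}]$ is fixed so that $K_2\kappa^2\le c_2/512$.

The upper bound in (3.4) gives $(F\theta^l,\theta^{1-l})\ge1-\eta_t/2\ge e^{-\eta_t}$. Both chosen parameter points are at Euclidean distance at least $\omega_t/16$ from the complement of their cube. Points in different cubes, of classes $t$ and $t'$, are therefore at least $(\omega_t+\omega_{t'})/16$ apart. By the lower bound in (3.4), the corresponding pairings are at most $1-\eta_t-\eta_{t'}\le e^{-\eta_t-\eta_{t'}}$. This proves (3.1).

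The first coordinate of $\theta(w)$ is $(w_1/(2\sqrt n))^{2/p}$, and $w_1$ is comparable to $t^{p/2}$ on $Q_t$. The mean value theorem gives

$$|\theta^0-\theta^1|_p\ge c\,t^{1-p/2}\omega_t=c\,\delta_t.$$

The other parts of (3.3) follow from $\omega_t\le1$, $\eta_t\le\omega_t^2$ and $(t/\delta_t)\,\omega_t^{-n}=t^{-\beta}\delta_t^{-(n+1)}$. □

A lower bound for $G_h$ requires many projections which are pairwise far apart, not only consecutively so. We obtain them from a random schedule.

**Theorem 3.1** *For every sufficiently small $\varepsilon>0$, there is a Lipschitz function $h\in\mathcal H$ which satisfies (1.3) with a constant independent of $M$ and for which*

$$G_h(\varepsilon)\ge c\,\Phi(\varepsilon).$$

*The function $h$ and its constant in (1.3) depend on $\varepsilon$.*

**Proof** Let $\delta\le\frac14$ be dyadic. Apply Proposition 3.3 to all dyadic $t\in[\delta,1]$, with $\delta_t=\delta$, and put $N=\lfloor\Phi(\delta)\rfloor$.

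Choose each phase $\varphi_i$ uniformly in $[0,\eta_i[$, and the value of $b_i$ on each slot by a fair coin, all choices being independent. Write $b(s)=(b_i(s))_{i\in I}$. Two times at distance $u$ belong to different slots of $i$ with probability $\min\{1,u/\eta_i\}$. By (3.3),

$$\operatorname{Prob}\{b(s)=b(s+u)\}=\prod_i\Big(1-\tfrac12\min\{1,u/\eta_i\}\Big)\le e^{-\Sigma(u)/4},\tag{3.5}$$

where

$$\Sigma(u)=\sum_t\min\big\{t/\delta,\ u\,t^{-\beta}\delta^{-(n+1)}\big\}.$$

We claim that, for some $\gamma=\gamma(n,p)>0$,

$$\Sigma(m/N)\ge\tfrac12m^\gamma,\qquad1\le m\le N.\tag{3.6}$$

If $\beta<0$, then $N\le\delta^{-(n+1)}$. The term $t=1$ is at least $\min\{1/\delta,m\}\ge m^{1/(n+1)}$.

If $\beta=0$, we use the terms with $t\ge\sqrt\delta$. There are at least $\frac12\log(1/\delta)$ of them, so their sum is at least $\min\{\delta^{-1/2},m/2\}$. Since $m\le\delta^{-(n+2)}$, we may take $\gamma=1/(2n+4)$.

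If $\beta>0$, put $r_0=np/2$, so that $N\le\delta^{-r_0}$. Choose a dyadic $t\in[\delta,1]$ with $\frac12m^{1/r_0}<t/\delta\le m^{1/r_0}$. The second entry in the corresponding minimum is at least

$$m(t/\delta)^{-\beta}\ge m^{(n+1)/r_0}.$$

Thus $\gamma=1/r_0$ works, and (3.6) is proved.

By (3.5) and (3.6), the expected number of ordered pairs $(k,l)\in\{1,\dots,N\}^2$ with $b(k/N)=b(l/N)$ is at most

$$N\Big(1+2\sum_{m\ge1}e^{-m^\gamma/8}\Big)\le KN.$$

Fix a schedule with at most $KN$ such pairs. By the Cauchy–Schwarz inequality, $b(k/N)$ takes at least $N/K$ distinct values. Select one time for each value. Proposition 3.2 and (3.3) give at least $N/K$ nested sets whose projections are pairwise at uniform distance at least $c_3\delta$ on $S(0,1)$.

Apply Proposition 3.1 with $\sigma_k=c_3\delta/4$. We obtain a function $h$ satisfying (1.3) and at least $N/K$ parameters at pairwise $d_h$-distance at least $c_3\delta/2$.

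Given $\varepsilon$, choose the dyadic $\delta$ with $4\varepsilon<c_3\delta\le8\varepsilon$. No grid point is within $\varepsilon$ of two of these parameters. Hence $G_h(\varepsilon)\ge N/K\ge c\,\Phi(\varepsilon)$. □

Together with Theorem 2.1 and $G_h\le N_h+1$, this proves the assertion (1.4). We now settle the variation, including the endpoint exponents.

**Theorem 3.2** *If $r>0$ does not satisfy (1.5), there is a Lipschitz function $h\in\mathcal H$ with $\operatorname{Var}_r(h)=+\infty$.*

**Proof** Take a system from Proposition 3.3. Let each $b_i$ alternate between successive slots, and choose the phases so that different switches have no common slot endpoint. Switch $i$ changes at least $1/(2\eta_i)$ times in $]0,1]$.

Consider the sets of Proposition 3.2 at time $0$ and at all these changes, in increasing order. By (3.2) and (3.3), the sum of the $r$-th powers of the uniform distances between consecutive projections is at least

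$$c(n,p,r)\sum_{t\in\mathcal T}t^{-\beta}\delta_t^{\,r-n-1}.\tag{3.7}$$

If $r<n+1$, take $\mathcal T=\{1\}$ and $\delta_1$ small. If $r\le np/2$, take $\delta_t=t$ and $\mathcal T$ large, each term being $t^{r-np/2}\ge1$. In either case (3.7) can be made arbitrarily large.

For $l=0,1,\dots$, choose such a finite chain of sets with sum at least $10^{lr}$, and multiply its sets by $10^{-l}$. The scaled sets lie between $S(0,10^{-l}/20)$ and $S(0,10^{-l}/2)$. The chains, placed one after another, therefore form a nested sequence. Since $\operatorname{proj}_{aC}(ay)=a\operatorname{proj}_Cy$ for $a>0$, each chain contributes at least $1$ to the sum.

Apply Proposition 3.1, with each $\sigma_k$ at most a quarter of the adjacent distances within its chain. These distances are positive, and at least half of each is retained by $d_h$. Hence $\operatorname{Var}_r(h)=+\infty$. □

**Remark** The function in Theorem 3.2 does not satisfy (1.3), since its paths keep moving for arbitrarily large $\lambda$.

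**Remark** Building irregular convex functions from nested convex sets is the method of Torralba [14], of Bolte, Daniilidis, Ley and Mazet [2], and of Bolte and Pauwels [3]. Encoding bits in separated small regions of a sphere is classical in the study of the metric entropy of convex sets; see Dudley [8] and Bronshtein [5]. Here the encoded sets must also form one chain, and they are distinguished by their projections rather than by the Hausdorff distance. Proposition 3.2 supplies these two properties.

# 4 Maximal monotone operators

In this section $p=2$ and $A\subset R^n\times R^n$ is maximal monotone, with $0\in A(0)$. We put $J_\lambda=(I+\lambda A)^{-1}$ and define $d_A$ in the same way as $d_h$. The mappings $J_\lambda$ and $I-J_\lambda$ are everywhere defined and nonexpansive, Brezis [4], and they vanish at the origin. No envelope is available, so we use the residual $R_\lambda(z)=|z-J_\lambda z|_2\le|z|_2$ instead.

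For $\lambda<\mu$, let $q=z-J_\lambda z$ and $q'=z-J_\mu z$. Monotonicity gives $(\mu q-\lambda q',q'-q)\ge0$, which rearranges to

$$|J_\lambda z-J_\mu z|_2^2\le\frac{\mu-\lambda}{\mu+\lambda}\big(R_\mu(z)^2-R_\lambda(z)^2\big).\tag{4.1}$$

In particular, $R_\lambda(z)$ is nondecreasing in $\lambda$.

**Theorem 4.1** *Under these hypotheses, for all $0<\lambda_0<\dots<\lambda_N$,*

$$\sum_kd_A(\lambda_{k-1},\lambda_k)^{n+1}\le K,$$

*where $K$ depends only on $n$. The exponent $n+1$ cannot be decreased.*

**Proof** Fix $\lambda<\mu$ and $y\in S(0,1)$. Put

$$x=J_\lambda y,\quad x'=J_\mu y,\quad\delta=|x-x'|_2,\quad\rho=|y-x'|_2,\quad w=\frac{\mu-\lambda}{\mu+\lambda}.$$

Assume $\delta>0$. By (4.1), $\delta\le\rho\le1$. For $s\in[\frac12,1]$, the points $y_s=x+s(y-x)$ and $y_s'=x'+s(y-x')$ satisfy

$$J_{s\lambda}y_s=x,\qquad J_{s\mu}y_s'=x',\qquad|y_s-y_s'|_2\le\delta/2.$$

If $|z-y_s'|_2\le\delta/8$, nonexpansiveness gives

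$$|J_{s\lambda}z-J_{s\mu}z|_2\ge\delta-\tfrac58\delta-\tfrac18\delta=\tfrac14\delta,\qquad R_{s\mu}(z)\le\rho+\tfrac18\delta\le2\rho.$$

Applying (4.1) to $s\lambda$ and $s\mu$, we obtain

$$R_\mu(z)-R_{\lambda/2}(z)\ge R_{s\mu}(z)-R_{s\lambda}(z)\ge\frac{\delta^2}{64\rho w}.$$

As $s$ varies, these points $z$ cover a cylinder of length $\rho/2$ and radius $\delta/8$ inside $S(0,2)$. Set $\Psi(\nu)=\int_{S(0,2)}R_\nu(z)\,dz$. Integrating and taking the supremum over $y$, we get

$$d_A(\lambda,\mu)^{n+1}\le Kw\big(\Psi(\mu)-\Psi(\lambda/2)\big).\tag{4.2}$$

The function $\Psi$ is nondecreasing, and the total mass of its Stieltjes measure is bounded in terms of $n$. Let $w_k$ be the weight $w$ of the pair $\lambda_{k-1},\lambda_k$. To sum (4.2), it suffices to bound, for each $\nu>0$, the sum of the $w_k$ for which $\nu\in[\lambda_{k-1}/2,\lambda_k]$.

For these indices, $[\lambda_{k-1},\lambda_k]$ meets $[\nu,2\nu]$. At most two such intervals are not contained in $[\nu,2\nu]$, and their weights are at most one. The others satisfy $w_k\le(\lambda_k-\lambda_{k-1})/(2\nu)$. The sum is therefore at most $3$, which proves the estimate. Optimality follows from Theorem 3.2, with $A=\partial h$. □

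**Remark** For $p\ne2$, our upper bounds are proved only for subdifferentials.

# 5 Examples and comments

We first justify the statement that uniform stopping is equivalent to (1.3). One implication is [12, Proposition 2.1]. The converse is essentially the normal cone description of weak sharp minima of Burke and Ferris [6]; see also Burke and Deng [7].

Suppose that $J_\lambda y\in C$ for all $y\in S(0,2R+1)$. Take $x\in S(0,R)\setminus C$, and put $\bar x=\operatorname{proj}_Cx$ and $\theta=(x-\bar x)/|x-\bar x|_p$. The point $\bar x+\theta$ lies in $S(0,2R+1)$ and also projects onto $\bar x$. Hence $J_\lambda(\bar x+\theta)=\bar x$, that is, $F\theta\in\lambda\partial h(\bar x)$. It follows that

$$\lambda h(x)\ge(F\theta,x-\bar x)=\operatorname{dist}(x,C).$$

Proposition 2.1 of [12] holds in every reflexive space which is strictly convex together with its dual. The following examples show that polynomial bounds independent of $c_M$ are impossible in that generality.

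**Example** In the infinite dimensional space $\ell_p$, with unit vectors $e_k$, take $h(x)=\sum_{k\ge1}4^{-k}|x_k|$. Then

$$J_\lambda e_k=(1-\lambda4^{-k})_+e_k,\qquad d_h(4^{k-1},4^k)\ge\tfrac34.$$

Thus $N_h(\frac34)=+\infty$. The partial sum of order $m$ satisfies (1.3) and has at least $m$ such jumps.

**Example** The proofs of Propositions 3.1 and 3.2 apply to every smooth strictly convex norm in finite dimension. Choose such a norm in the plane, with a $C^\infty$ unit circle whose curvature vanishes to infinite order at a point $\theta^0$. If $\theta^1$ is a unit vector at distance $\delta$ from $\theta^0$, both $1-(F\theta^0,\theta^1)$ and $1-(F\theta^1,\theta^0)$ tend to zero faster than every power of $\delta$.

For any fixed $m$ and small $\delta$, the triple $(\theta^0,\theta^1,\delta^m)$ is therefore a system consisting of one switch. An alternating schedule and Proposition 3.1, with $\sigma_k=\delta/88$, give a function $h$ satisfying (1.3) and

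$$N_h(\delta/44)\ge\tfrac12\delta^{-m}.$$

For this planar norm, $\sup_hN_h(\varepsilon)$ grows faster than every power of $1/\varepsilon$.
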